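\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\alg}{\textnormal{\textsc{alg}}}
\newcommand{\optf}{\textnormal{\textsc{opt}}_f}
\newcommand{\optw}{\textnormal{\textsc{opt}}_w}
\newcommand{\gates}{\textnormal{\textsc{gates}}}
\newcommand{\backoff}{\textnormal{\textsc{backoff}}}
\newcommand{\stdby}{\textsf{Acc/Stdby}}
\newcommand{\retry}{\textsf{Acc/Retry}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\load}{\mathit{load}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Standby without a Queue:\\ Competitive Path Computation and Function Placement\\ with Few Retries}
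\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Requests for routing and processing arrive online at a network with $n$ nodes and links, and stay for an unknown time. For small demands and polynomially bounded benefits, Even, Medina and Patt-Shamir gave a non-preemptive $O(\log n)$-competitive algorithm. It keeps requests on standby and admits them at moments of its own choosing. Many systems have no such queue. They answer ``retry at time $t$'' and cannot reach the request until then. We ask how many retries it takes to replace the queue.

We study the expected total benefit of randomized algorithms against an oblivious adversary. Demands are small relative to capacities, and demands, benefits and the maximal duration $T$ are polynomially bounded in $n$. The benchmark is the same fractional, preemptive optimum as for standby. If the number $N$ of requests is polynomial, then one retry per request gives ratio $O(\log n\log\log n)$, and $(\log n)^{\delta}$ retries give the optimal $O(\log n)$, for any fixed $\delta>0$. More generally, for $r\ge(\log n)^\delta$ retries and $N,T\ge\log^3 n$, the optimal ratio is
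\[
\Theta\left(\log n\cdot\Big(1+\frac{\log\min\{T,\log N\}}{\log r}\Big)\right).
\]
Thus, with exponentially many requests, the queue can be worth a factor of $\log n/\log\log n$ over any polylogarithmic number of retries. Against the classical optimum, which serves calls from arrival to departure, one retry gives ratio $O(\log n)$ for every $N$.
\end{abstract}

\section{Introduction}
A network that guarantees bandwidth and processing power has to turn some requests away. If it must do so at once and for good, and requests do not say how long they will stay, then no useful guarantee is possible, because the rejected requests may be the only ones that last. Even, Medina and Patt-Shamir~\cite{EMP} got around this with the \stdby\ service model, in which a request that is not accepted waits on standby. Their algorithm for path computation and function placement never preempts or reroutes. Nevertheless, in every step it earns a logarithmic fraction of the best fractional allocation.

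This guarantee relies on close attention to the queue. Every waiting request is examined again after every departure. In defense of the model, the authors of~\cite{EMP} point out that standby is often present implicitly, since rejected users tend to submit their requests again. We ask whether this is true quantitatively. \emph{Is re-submission as good as standby, and how many re-submissions are needed?}

\paragraph{Our Contributions.}
We define the \retry\ model. The system may answer a request by naming a later time at which to come back. It may do so at most $r$ times per request, and it can accept a request only when the request is submitted. Let $N$ bound the number of requests and $T$ their durations. Let $\Phi$ be the logarithmic parameter of~\cite{EMP}, which is $O(\log n)$ when demands and benefits are polynomially bounded. As in~\cite{EMP}, a request may use only an $O(1/\Phi)$ fraction of any component.

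Our main algorithmic result (Theorem~\ref{thm:main}) is a randomized algorithm whose competitive ratio, for any $r\ge1$ and any choice of an integer $K\ge2$, is
\[
O\left(\frac{K\log T}{r}+\Phi\cdot\big(1+\log_K\min\{T,\log(NT\Phi)\}\big)\right).
\]
The benchmark is that of~\cite{EMP}: an optimum that may split, reroute, preempt and resume requests. In particular, $O(\log^2(NT\Phi))$ retries always suffice for ratio $O(\Phi)$. When all parameters are polynomial in $n$, one retry gives $O(\log n\log\log n)$, and $(\log n)^\delta$ retries give $O(\log n)$. With no retries the ratio is $\Omega(T)$.

The dependence on $\log N$ is not an artifact. We prove a lower bound (Theorem~\ref{thm:lb}) that matches the algorithm whenever $r\ge(\log n)^{\delta}$, $N,T\ge\log^3 n$, and durations, demands and benefits are polynomially bounded (Corollary~\ref{cor:tight}). For example, if $T=n$, $N=2^n$ and $r=\log^2 n$, then the optimal ratio is $\Theta(\log^2n/\log\log n)$, while standby achieves $O(\log n)$. In this case $n^{\Omega(1)}$ retries are needed to match the queue.

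We also analyze plain randomized exponential backoff (Theorem~\ref{thm:backoff}). For every $N$, its ratio is $O(\Phi^2+(\log T)/r)$. Against the classical optimum, which serves an accepted request for its whole duration, its ratio is $O(\Phi+(\log T)/r)$. So one retry gives the $O(\log nT)$ ratio that Awerbuch, Azar and Plotkin~\cite{AAP} obtained with \emph{known} durations.

Our guarantees concern the expected total benefit against an oblivious adversary, whereas the guarantee of~\cite{EMP} is deterministic and holds in each step. We also leave a gap for very small $r$. For one retry and polynomial parameters, we do not know whether $O(\log n)$ is achievable against the stronger benchmark.

\subsection{Previous Work}
\emph{Online Routing.}
Admission by exponential weights is due to~\cite{AAP}, and its primal-dual analysis to Buchbinder and Naor~\cite{BN}. The fact that these weights tolerate unknown departures when requests may wait is the main point of~\cite{EMP}, which is the closest work to ours. Section~\ref{sec:weights} restates these ideas in the form we need. For minimizing congestion, unknown durations can be handled by rerouting~\cite{AAPW}. Call admission with delay was studied by Feldmann et al.~\cite{FMSST} and by Goldwasser~\cite{Gold}. In those models, as in \stdby, the system decides when a waiting call starts.

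\emph{Retries and Backoff.}
Exponential backoff goes back to Ethernet~\cite{MB}. Its memoryless form, in which a player tries with probability inversely proportional to its age, is standard in contention resolution. Cai et al.~\cite{Cai} show that a global clock helps in that problem, and our algorithm also uses one. Retrial queues~\cite{FT} and retry budgets for microservices~\cite{Lavi} have been analyzed under stochastic traffic. We know of no earlier competitive analysis of network admission control with a bounded number of retries.

\emph{Borrowed Tools.}
We let an acceptance probability double with each favorable observation. This device is from the ``picking a winner'' algorithm of Awerbuch, Azar, Fiat and Leighton~\cite{AAFL}. Spreading one attempt evenly over all time scales is in the spirit of classify-and-randomly-select~\cite{ABFR}. The analysis of backoff uses the maximal inequality of Hardy and Littlewood~\cite{HL}.

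\subsection{What the Queue Is For}
The analysis of standby rests on a simple fact: a request that is waiting now is too expensive at the current weights. With retries we know only that it was too expensive at some earlier times. The optimum may serve it just after it becomes cheap and just before it leaves. To account for this, one has to replace the current weights by their averages over recent windows of all lengths. A short burst of load then pays a separate charge for each time scale.

Our algorithm limits this effect in two ways. Old requests retry only at common random times, called gates, and younger requests are kept out for a while before each gate. Hence the load that an old request meets has been in place for some time. In addition, the doubling rule prevents a gate from being filled by requests that are about to leave. The rule needs about $\log N$ observations, and so about $\log\log N$ time scales still interact. The lower bound shows that an adversary can exploit these scales.

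\section{Request Model and Service Model}
\subsection{The Network and the Requests}
The network has a set $E$ of at most $n$ \emph{components} (nodes and links). Component $e$ has capacity $c_e$. Request $j$ has an integer \emph{benefit} $1\le b_j\le\bmax$ per step of service, and a nonempty set $\Gamma_j$ of \emph{realizations}. A realization $p\in\Gamma_j$ places a nonnegative integer demand $d_{j,p}(e)$ on each component $e$.

In~\cite{EMP}, $\Gamma_j$ consists of the routes and function placements allowed by a processing-and-routing graph. We access $\Gamma_j$ only through an \emph{oracle} that, given nonnegative weights $x=(x_e)$, returns a realization minimizing $x\cdot d_{j,p}=\sum_e x_ed_{j,p}(e)$. For processing-and-routing graphs this is a shortest path computation in the product network of~\cite{EMP}.

Let $\pmax\ge1$ bound the total demand $\sum_ed_{j,p}(e)$ of a realization. For unit demands this is its length. Logarithms are to base $2$, and
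\[
\Phi=\log(3\pmax\bmax+1).
\]
Throughout the paper demands are \emph{small}: $d_{j,p}(e)\le c_e/(3\Phi)$ for all $j,p,e$.

\subsection{The \retry\ Service Model}
\paragraph{Input.}
Time consists of steps $1,2,\ldots$, and a step may contain many events. Request $j$ is \emph{active} in steps $\alpha_j,\ldots,\beta_j$. Its duration is $T_j=\beta_j-\alpha_j+1$, and its \emph{age} in step $t$ is $a_j(t)=t-\alpha_j+1$. The value $\beta_j$ is not revealed in advance. There are at most $N$ requests, and $T_j\le T$, where $N,T\ge2$. The algorithm knows the bounds $N,T,\pmax,\bmax$. The input does not depend on its random choices.

\paragraph{Output.}
In each step, departures take place first. Then the submitted requests are handled one by one, in order of arrival. A request is submitted when it arrives, and each submission gets one of three responses.
\begin{itemize}
\item \emph{Accept} on a realization $p$. The request is served on $p$ from this step through step $\beta_j$. The total demand on a component may never exceed its capacity.
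\item \emph{Retry at $t'$}, where $t'$ is a later step. The request is submitted again in step $t'$ if it is still active. The time $t'$ cannot be changed.
\item \emph{Reject}. The request is never submitted again.
\end{itemize}
An algorithm \emph{uses $r$ retries} if it never gives one request more than $r$ retry responses.

\paragraph{Performance Measure.}
Let $S_j$ be the interval of steps in which $j$ is served, and let $D_j=|S_j|$. The algorithm earns $\alg=\sum_jb_jD_j$.

A \emph{fractional allocation} assigns values $y_{j,p}(t)\ge0$ to the requests active in each step $t$, subject to $\sum_py_{j,p}(t)\le1$ and $\sum_{j,p}y_{j,p}(t)d_{j,p}(e)\le c_e$. It earns $\sum_{t,j,p}b_jy_{j,p}(t)$. The maximum is denoted $\optf$, and it is the benchmark of~\cite{EMP}. An algorithm has \emph{competitive ratio} $\rho$ if $\E[\alg]\ge\optf/\rho$ on every input.

We also consider $\optw\le\optf$, the maximum over allocations in which $\sum_py_{j,p}(t)$ is the same in all active steps of $j$. It is an upper bound on the offline optimum of the classical accept/reject model.

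\section{Weights and Light Realizations}\label{sec:weights}
Let $\load(e)$ be the total demand of the requests in service on $e$, divided by $c_e$. As in~\cite{AAP,EMP}, the \emph{weight} of $e$ is
\[
x_e=\frac{2^{\Phi\cdot\load(e)}-1}{\pmax}.
\]
A realization $p\in\Gamma_j$ is \emph{light} if $x\cdot d_{j,p}\le b_j$. Let $x(t)$ be the weight vector at the end of step $t$, with $x(t)=0$ for $t\le0$. We say that $j$ is \emph{light at $t$} if it has a light realization under $x(t)$.

Our algorithms accept requests only on realizations that are light at the moment of acceptance. Let $\Delta_{j,e}$ be the increase in $x_e$ when $j$ is accepted, and $0$ if it never is.

\begin{lemma}\label{lem:weights}
Any such algorithm respects the capacities, and keeps $x_e\le3\bmax$. Moreover,
\[
\sum_ec_e\Delta_{j,e}\le2\Phi b_j
\qquad\text{and}\qquad
x_e(t)\le\sum_{j:\,t\in S_j}\Delta_{j,e}.
\]
Consequently, $\sum_t\sum_ec_ex_e(t)\le2\Phi\cdot\alg$.
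\end{lemma}
\begin{proof}
Suppose $j$ is accepted on $p$, and write $d=d_{j,p}$. If $d(e)\ge1$, then $x_e\le\bmax$ before the acceptance, that is, $2^{\Phi\load(e)}\le1+\pmax\bmax$. The acceptance at most doubles the left-hand side, so afterwards it is at most $1+3\pmax\bmax=2^\Phi$. This proves the first two claims.

Since $2^z-1\le z$ on $[0,1]$, we have $\Delta_{j,e}\le(x_e+1/\pmax)\Phi d(e)/c_e$. Hence $\sum_ec_e\Delta_{j,e}\le\Phi(b_j+1)\le2\Phi b_j$.

Finally, add the requests served in step $t$ to an empty network, in the order of their acceptance. Each one meets at most the load that it met when it was accepted. By convexity, request $j$ raises $x_e$ by at most $\Delta_{j,e}$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $X_e(t)\ge0$ be random variables and let $\lambda,\varepsilon>0$. Suppose that for every request $j$, every step $t$ in which $j$ is active, and every $p\in\Gamma_j$,
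\[
\lambda\Pr[t\in S_j]+\E[X(t)\cdot d_{j,p}]/b_j\ge\varepsilon .
\]
Then $\varepsilon\cdot\optf\le\lambda\,\E[\alg]+\E\big[\sum_t\sum_ec_eX_e(t)\big]$.
\end{lemma}
\begin{proof}
Multiply by $b_jy_{j,p}(t)$ for an optimal allocation $y$, sum, and use the constraints on $y$.
\end{proof}

With a queue, one can take $X=x$. Without it, we need a different choice.

\section{The Algorithm}
We describe the algorithm, called \gates, in Section~\ref{sec:op} and analyze it in Section~\ref{sec:analysis}. Section~\ref{sec:backoff} treats plain backoff.

\paragraph{Terminology.}
Fix integers $r\ge1$ and $K\ge2$. Let
\[
L=\lceil\log(NT\Phi)\rceil+12,\qquad \gamma=\frac{r}{2+8\ln T},
\]
and let $M$ be the least power of $K$ with $M\ge48L$. Put $A_i=M^i$ for every integer $i$, and $I=\lfloor\log_MT\rfloor$. The indices $0,\ldots,I$ are called \emph{bands}.

\subsection{Algorithm Operation}\label{sec:op}
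\paragraph{Gates.}
Every step is a \emph{$0$-gate}. For $1\le i\le I$, partition time into blocks of $2A_i$ steps. With probability $1/2$ a block gets one \emph{$i$-gate}, placed uniformly among its first $A_i$ steps. These choices are independent across blocks and bands. For $i\ge1$ we use three properties.
\begin{enumerate}
\item[(G1)] Distinct $i$-gates are at least $A_i$ steps apart. (This also holds for $i=0$.)
\item[(G2)] Each step is an $i$-gate with probability at most $1/(2A_i)$.
\item[(G3)] Given the $i$-gates before a step, that step is an $i$-gate with probability at most $1/A_i$.
\end{enumerate}
For (G3), if the first $k<A_i$ steps of a block contain no gate, then the next one is a gate with probability $1/(2A_i-k)$.

An $i$-gate $s$ is \emph{open} if for every band $i'>i$ there is no $i'$-gate in $[s,s+A_{i'-1})$. Note that a step holds at most one open gate.

\paragraph{Attempts.}
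Request $j$ is \emph{eligible} for an $i$-gate $s$ if the gate is open and $A_i\le a_j(s)\le\min\{2A_{i+2},T\}$. Each such gate is \emph{selected} for $j$, independently, with probability
\[
\pi_j(s)=\min\{1,\gamma A_i/a_j(s)\}.
\]
The first $r$ selected gates are the \emph{attempts} of $j$.

\paragraph{Acceptance.}
Suppose $j$ is eligible for the $i$-gate $s$. Let $u_j(s)$ be the number of earlier $i$-gates for which $j$ was eligible and at which $j$ was light, whether or not it made an attempt there. Define
\[
q_j(s)=\begin{cases}1&\text{if }i=0,\\ \min\{1,2^{u_j(s)-L}\}&\text{if }i\ge1.\end{cases}
\]

\begin{algorithm}[ht]
\caption{\gates: handling a submission of request $j$ in step $s$.}
\begin{algorithmic}[1]
\If{$s$ is an attempt of $j$}
  \State ask the oracle for a lightest realization $p$ under the current weights
  \If{$p$ is light}
    \State with probability $q_j(s)$: accept $j$ on $p$, update the loads, and \Return
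  \EndIf
\EndIf
\State \textbf{if} $j$ has a later attempt \textbf{then} answer ``retry'' with the next one \textbf{else} reject
\end{algorithmic}
\end{algorithm}

The algorithm uses at most $r$ retries. It needs no record of a waiting request, provided that the request carries its arrival time and its number of attempts. Indeed, $u_j(s)$ can be computed by at most $2M^2$ oracle calls on the weight vectors saved at the last $2M^2$ gates of the band. There is no gain in taking $K>48L$, so we may assume that $M$ is polylogarithmic in $NT\Phi$.

\subsection{Analysis}\label{sec:analysis}
\begin{theorem}\label{thm:main}
For small demands, and all integers $r\ge1$ and $K\ge2$, \gates\ uses $r$ retries and has competitive ratio
\[
O\left(\frac{K\log T}{r}+\Phi\cdot\big(1+\log_K\min\{T,\log(NT\Phi)\}\big)\right).
\]
\end{theorem}

Taking $K=\lceil\log(NT\Phi)\rceil$ and $r=K^2$ gives ratio $O(\Phi)$. If $\pmax,\bmax,T,N\le n^{O(1)}$, then $r=1$ and $K=2$ give $O(\log n\log\log n)$, while $K=r=\lceil(\log n)^\delta\rceil$ gives $O(\log n)$ for fixed $\delta>0$.

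The proof applies Lemma~\ref{lem:dual} to averaged weights. A \emph{window length} is a power $w$ of $K$ with $1\le w\le T$. Its band is $i=\max\{0,\lfloor\log_Mw\rfloor-1\}$. Thus $A_i$ divides $w$, we have $w<A_{i+2}$, and $w\ge A_{i+1}$ if $i\ge1$. Each band has at most
\[
\kappa=\min\{2\log_KM,\;1+\log_KT\}
\]
window lengths. For $w$ of band $i$, define
\[
X^w_e(t)=\frac{A_i}{w}\sum_{i\text{-gates }s\in(t-w,t]}x_e(s),
\qquad\text{and let}\qquad X_e(t)=\max_wX^w_e(t).
\]
By (G1), the sum has at most $w/A_i$ terms.

\subsubsection{Covering the Waiting Requests}
Call $j$ \emph{live} at $s$ if it was not accepted before step $s$, and fewer than $r$ gates before $s$ were selected for it. For an active step $s$, let $h_j(s)=\pi_j(s)q_j(s)$ if $j$ is live at $s$, is eligible for a gate at $s$, and has a light realization when its turn in the order of step $s$ comes. Otherwise let $h_j(s)=0$.

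The selection coins of later gates affect the announced retry times, but they do not affect which attempts have occurred so far or their outcomes. Hence
\begin{equation}\label{eq:hazard}
\Pr[j\text{ is accepted in step }s\mid\text{gates}]=\E[h_j(s)\mid\text{gates}].
\end{equation}
Within a step, weights only grow once the departures are over. Therefore
\begin{equation}\label{eq:light}
\text{if $j$ is live, eligible and light at $s$, then }h_j(s)=\pi_j(s)q_j(s).
\end{equation}
Let $F_j$ be the event that fewer than $r$ gates are selected for $j$ in all.

\begin{lemma}\label{lem:budget}
For every outcome of the gates, $\Pr[F_j\mid\text{gates}]\ge1/2$.
\end{lemma}
\begin{proof}
By (G1), at the $k$th $i$-gate for which $j$ is eligible, its age is at least $kA_i$. So this gate is selected with probability at most $\gamma/k$, and $k\le\min\{2M^2,T\}$. A band $i<I$ therefore contributes at most $\gamma(1+\ln(2M^2))\le3\gamma\ln M$ selected gates in expectation. Band $I$ contributes at most $\gamma(1+\ln T)$. As $I\ln M\le\ln T$, the total is at most $\gamma(1+4\ln T)=r/2$. Apply Markov's inequality.
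\end{proof}

\begin{lemma}\label{lem:cover}
Let $\eta=\min\{1,\gamma/(2K)\}$. If $j$ is active in step $t$ and $p\in\Gamma_j$, then
\[
\frac2\eta\Pr[t\in S_j]+\frac{\E[X(t)\cdot d_{j,p}]}{b_j}\ge\frac1{48}.
\]
\end{lemma}
\begin{proof}
Let $w$ be the largest power of $K$ with $2w\le a_j(t)+1$. Let $i$ be its band, and let $W=(t-w,t]$. During $W$, the age of $j$ is at least $w\ge A_i$ and less than $2Kw\le2A_{i+2}$. So $j$ is eligible for every open $i$-gate $s\in W$, and $\pi_j(s)\ge\eta A_i/w$.

Let $\nu\in[0,1]$ be $A_i/w$ times the number of open $i$-gates in $W$. We claim that $\E[\nu]\ge1/12$. If $i=0$, then $W$ contains $w$ gates. If $i\ge1$, then $w/A_i\ge M$, so $W$ contains at least $w/(2A_i)-2\ge w/(3A_i)$ complete blocks. In both cases the expected number of $i$-gates in $W$ is at least $w/(6A_i)$. Whether a gate is open depends only on the higher bands. By (G2), it is closed with probability at most $I/(2M)\le1/2$. The claim follows.

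Let $\Lambda$ be the event that $F_j$ holds and $t\notin S_j$. On $\Lambda$, request $j$ is live throughout $W$. Suppose it is light at $\ell$ of the open $i$-gates of $W$. If $i=0$, then $q_j=1$ at all of them. If $i\ge1$, then $q_j=1$ at all but at most $L$ of them, and $LA_i/w\le L/M\le1/48$. By~\eqref{eq:light}, on $\Lambda$,
\[
\frac1\eta\sum_{s\in W}h_j(s)\ge\frac{\ell A_i}{w}-\frac1{48}.
\]
At each of the other open $i$-gates of $W$, the weight of $p$ exceeds $b_j$. Thus $X(t)\cdot d_{j,p}/b_j\ge\nu-\ell A_i/w$. It follows that, on or off $\Lambda$,
\[
\frac1\eta\sum_{s\in W}h_j(s)+\frac{X(t)\cdot d_{j,p}}{b_j}\ge\nu\one_\Lambda-\frac1{48}.
\]
Take expectations. By~\eqref{eq:hazard}, $\E\sum_{s\in W}h_j(s)\le\Pr[t\in S_j]$. By Lemma~\ref{lem:budget},
\[
\E[\nu\one_\Lambda]\ge\E[\nu\one_{F_j}]-\Pr[t\in S_j]\ge\frac1{24}-\Pr[t\in S_j].
\]
The lemma follows, since $1+1/\eta\le2/\eta$.
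\end{proof}

\subsubsection{Paying for the Averaged Weights}
A request accepted at an $i$-gate enters the averages as if it stayed for at least $A_i$ steps. Accordingly, let $D'_j=\max\{D_j,A_i\}$ if $j$ is accepted at an $i$-gate, and $D'_j=0$ if it is never accepted. The doubling rule makes the difference affordable.

\begin{lemma}\label{lem:early}
$\E[D'_j]\le3\,\E[D_j]+2^{1-L}T_j$.
\end{lemma}
\begin{proof}
Condition on the gates. We have $D'_j>D_j$ only if $j$ is accepted at an $i$-gate among its last $A_i-1$ active steps. This requires $i\ge1$ and, by eligibility, $A_i\le T_j$. Fix such an $i$. By (G1) there is at most one such gate $s^*$, and acceptance at an earlier $i$-gate gives $D_j\ge A_i$. Assume that $s^*$ exists and that $j$ is eligible for it. We claim that
\[
h_j(s^*)\le2^{-L}+2\sum_{\text{open $i$-gates }s\in[\alpha_j,s^*)}h_j(s).
\]
This is clear if $h_j(s^*)=0$ or $u_j(s^*)=0$. Otherwise, let $s$ be the last gate counted in $u_j(s^*)$. Then $j$ is live, eligible and light at $s$. Also $u_j(s)=u_j(s^*)-1$ and $\pi_j(s)\ge\pi_j(s^*)$. So $h_j(s)\ge h_j(s^*)/2$ by~\eqref{eq:light}, which proves the claim.

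By the claim and~\eqref{eq:hazard},
\[
A_i\Pr[j\text{ is accepted at }s^*]\le2^{-L}A_i+2\,\E\big[D_j\cdot\one\{j\text{ is accepted at an $i$-gate}\}\big].
\]
Sum over $i$. The left-hand sides add up to at least $\E[D'_j-D_j]$, and the values $A_i\le T_j$ add up to at most $2T_j$.
\end{proof}

\begin{lemma}\label{lem:cost}
$\E\big[\sum_t\sum_ec_eX_e(t)\big]\le16\kappa\Phi\sum_jb_j\,\E[D'_j]$.
\end{lemma}
\begin{proof}
For a window length $w$ of band $i$, let $\varphi_j^w(t)\in[0,1]$ be $A_i/w$ times the number of $i$-gates in $S_j\cap(t-w,t]$. Let $\varphi_j(t)=\max_w\varphi^w_j(t)$. By Lemma~\ref{lem:weights}, $X_e(t)\le\sum_j\Delta_{j,e}\varphi_j(t)$, and so
\[
\sum_t\sum_ec_eX_e(t)\le2\Phi\sum_jb_j\sum_t\varphi_j(t).
\]
It suffices to show that $\E\sum_t\varphi_j(t)\le8\kappa\,\E[D'_j]$. Condition on the event $\mathcal A$ that $j$ is accepted at an $i_0$-gate in step $s$. This fixes $D=D_j$ and $D'=D'_j$.

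For all $w\le D'$, the function $\varphi^w_j$ vanishes outside $[s,\beta_j+D')$. So these window lengths together contribute at most $2D'$.

Now let $w>D'$ be of band $i$, so that $A_{i+2}>D'$. We have $\sum_t\varphi_j^w(t)=A_ig_i$, where $g_i$ is the number of $i$-gates in $S_j$. There are two cases.
\begin{itemize}
\item If $i\le i_0$, then $A_{i-1}<D'$. By (G1), $A_ig_i\le A_i+D\le2D'$.
\item If $i>i_0$, then there is no $i$-gate in $[s,s+A_{i-1})$, because the gate at $s$ is open. Hence $g_i=0$ unless $A_{i-1}<D\le D'$. The event $\mathcal A$ is determined by the selection and acceptance coins, the gates of the other bands, and the $i$-gates before step $s+A_{i-1}$. So (G3) applies to every step from $s+A_{i-1}$ on, and $\E[A_ig_i\mid\mathcal A]\le D$.
\end{itemize}
Thus only bands with $A_{i-1}<D'<A_{i+2}$ contribute. There are at most three of them, and each has at most $\kappa$ window lengths. The conditional expectation of $\sum_t\varphi_j(t)$ is therefore at most $2D'+6\kappa D'\le8\kappa D'$.
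\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The capacities are respected by Lemma~\ref{lem:weights}. Lemmas~\ref{lem:dual}, \ref{lem:cover}, \ref{lem:early} and~\ref{lem:cost} give
\[
\frac{\optf}{48}\le\Big(\frac2\eta+48\kappa\Phi\Big)\E[\alg]+32\kappa\Phi\,2^{-L}\sum_jb_jT_j .
\]
Any single request can be served for its whole duration, so $\sum_jb_jT_j\le N\cdot\optf$. Also $\kappa\le1+\log T\le T$. By the choice of $L$, the last term is at most $\optf/128$. Hence $\optf=O(1/\eta+\kappa\Phi)\cdot\E[\alg]$. Finally, $1/\eta=O(1+(K\log T)/r)$, and $\log_KM\le1+\log_K(48L)$.
\end{proof}

\subsection{Backoff without Gates}\label{sec:backoff}
Let \backoff\ be the algorithm that uses band $0$ only, with no age limit other than $T$. Each step is selected for $j$ with probability $\min\{1,\gamma/a_j(s)\}$, the first $r$ selected steps are the attempts, and an attempt succeeds whenever a light realization exists. This algorithm does not need to know $N$.

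\begin{theorem}\label{thm:backoff}
For small demands and every $r\ge1$, \backoff\ satisfies
\[
\optw\le O\Big(\Phi+\frac{\log T}r\Big)\E[\alg]
\qquad\text{and}\qquad
\optf\le O\Big(\Phi^2+\frac{\log T}r\Big)\E[\alg].
\]
\end{theorem}
\begin{proof}
Equations~\eqref{eq:hazard} and~\eqref{eq:light} and Lemma~\ref{lem:budget} still hold. Let $\eta=\min\{1,\gamma\}$ and $m_j(s)=\min_px(s)\cdot d_{j,p}$. Let $W$ consist of the first $w\le T_j$ active steps of $j$. Suppose that $F_j$ holds and $j$ is not accepted during $W$. Then each $s\in W$ has either $h_j(s)\ge\eta/w$ or $m_j(s)>b_j$. Taking expectations as in Lemma~\ref{lem:cover},
\begin{equation}\label{eq:prefix}
\frac2\eta\Pr[j\text{ is accepted during }W]+\frac1{wb_j}\sum_{s\in W}\E[m_j(s)]\ge\frac12 .
\end{equation}

For the first bound, take $w=\lceil T_j/2\rceil$. Acceptance during $W$ then implies $D_j\ge w$. Let $y_j\le1$ be the fraction of $j$ served by $\optw$. Multiply~\eqref{eq:prefix} by $y_jb_jw$ and sum over $j$. In each step $s$, the sum of $y_jm_j(s)$ over the active requests is at most $\sum_ec_ex_e(s)$. By Lemma~\ref{lem:weights}, we get $\optw/4\le(2/\eta+2\Phi)\E[\alg]$.

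For the second bound, let
\[
x^*_e(t)=\max_{w\ge1}\frac1w\sum_{s\in(t-w,t]}x_e(s),
\qquad
X_e(t)=\max\Big\{0,\;x_e^*(t)-\frac1{4\pmax}\Big\}.
\]
The subtraction lowers the weight of a realization by at most $1/4$. So~\eqref{eq:prefix} with $W=[\alpha_j,t]$ gives the hypothesis of Lemma~\ref{lem:dual}, with $\lambda=2/\eta$ and $\varepsilon=1/4$.

For $z>0$, at most $\frac1z\sum_sx_e(s)$ steps have $x_e^*(t)>z$. This is the one-sided maximal inequality: scanning from the right, one covers these steps by disjoint windows whose averages exceed $z$. Integrating over $z\in[1/(4\pmax),3\bmax]$ yields
\[
\sum_tX_e(t)\le\ln(12\pmax\bmax)\sum_sx_e(s)\le2\Phi\sum_sx_e(s).
\]
By Lemmas~\ref{lem:weights} and~\ref{lem:dual}, $\optf/4\le(2/\eta+4\Phi^2)\E[\alg]$.
\end{proof}

\section{Lower Bound}
In this section $n$ is sufficiently large, and the bounds $\pmax$ and $\bmax$ lie between $n$ and $n^{O(1)}$. All demands are $1$ and all links have capacity $c=\lceil3\Phi\rceil=O(\log n)$, so demands are small. Each request is a routing request whose allowed links form a single path.

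\begin{theorem}\label{thm:lb}
Let $r\ge1$ and $N,T\ge\log^3n$, and put $\mu=\min\{n,T,\log N\}$. There is a network with at most $n$ components on which every randomized algorithm that uses $r$ retries has competitive ratio
\[
\Omega\left(\log n\cdot\Big(1+\frac{\log\mu}{\log(r\log n)}\Big)\right).
\]
This holds even if the algorithm is told of the departures of waiting requests.
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $\delta>0$. If $r\ge(\log n)^\delta$, $N\ge\log^3n$ and $\log^3n\le T\le n^{O(1)}$, then the optimal competitive ratio with $r$ retries, for small demands, is
\[
\Theta\left(\log n\cdot\Big(1+\frac{\log\min\{T,\log N\}}{\log r}\Big)\right).
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lb} with Theorem~\ref{thm:main} for $K=r$. Use $\log T=O(\log n)$ and $\log\log n=O(\log r)$.
\end{proof}

To prove Theorem~\ref{thm:lb}, we give a random input and bound the expected benefit of every deterministic algorithm. For most of its life, a request shares a link with requests that may turn out to be far more valuable, and it is likely to leave at any moment. A few requests survive this period and then stay for a short while longer. The optimum serves only these final stretches, on many benefit levels and time scales at once. An algorithm with few retries is unlikely to catch them.

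\subsection{The Construction}
\paragraph{Parameters.}
Let $H=2\lfloor(\log n)/4\rfloor$, $B=2^H$ and $Q=2(r+1)H^2$. For $i\ge1$ let
\[
U_i=H(4Q)^{i-1},\qquad\ell_i=QU_i .
\]
Let $m$ be the largest $i$ with $2\ell_i\le\mu^{1/8}$, or $0$ if there is none. Then $(4Q)^{m+2}>\mu^{1/8}$, so it suffices to prove a lower bound of $\Omega(H\max\{1,m\})$.

We assume for now that $m\ge1$, and set $P=2\ell_m$. For large $n$,
\begin{equation}\label{eq:param}
m\le H\le P\le\mu^{1/8}\qquad\text{and}\qquad P(m+4)\le2^{H/2}.
\end{equation}

\paragraph{The network and its tournaments.}
The network is a line of $P$ \emph{segments}, each made of $B$ parallel links. It has fewer than $n$ components.

The links of each segment play a knock-out tournament of $H$ rounds on a fixed complete binary tree. Every match is decided by an independent fair coin. A \emph{level-$h$ group} is the set of $2^h$ links below a tree vertex of height $h$. Its two \emph{finalists} meet in round $h$, and the loser is its \emph{runner-up}. The runner-up is uniformly distributed in the group, and no link is the runner-up of two groups. The winner of round $H$ is the \emph{champion}. Round $h$ of segment $\sigma$ is played at the end of step $\sigma+h$.

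A \emph{level-$h$ lane} consists of the level-$h$ groups that occupy the same position in all segments. There are $B/2^h$ such lanes.

\paragraph{Cohorts.}
There is one \emph{cohort} for each choice of a level $h\in(H/2,H]$, a level-$h$ lane, a \emph{class} $i\in\{1,\ldots,m\}$, and a first segment $a\in[1,P/2]$ with $a\equiv1\pmod{2U_i}$. When the cohort is understood, we write $U=U_i$ and $\ell=\ell_i$.

Consider each path $g=(g_a,\ldots,g_{a+\ell-1})$ in the lane such that $g_a$ is a finalist of its group. In step $a+h$, there arrive $c$ requests for $g$, each with benefit $2^h$. Requests arriving together are ordered by a fixed order on cohorts, paths and copies.

The path $g$ is \emph{on track at $\sigma$} if $g_a,\ldots,g_{\sigma-1}$ are the runners-up of their groups and $g_\sigma$ is a finalist of its group. Step $t$ is \emph{regular} for $g$ if, for some $\sigma$ at which $g$ is on track, the link $g_\sigma$ plays in a round $h'\ge h$ at the end of step $t=\sigma+h'$. This $\sigma$ is unique, and we call $g_\sigma$ the \emph{current link}.

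In other words, the path moves on to the next segment when its current link loses in round $h$, provided that its next link is a finalist. If the current link wins, the path stays with it until it is eliminated or the tournament ends. The regular steps form an interval that begins at $a+h$.

\paragraph{Tails.}
Each cohort independently draws $\theta$ uniformly from $\{1,\ldots,\ell\}$, and has one \emph{chosen path}. In segments $a,\ldots,a+\theta-1$, the chosen path uses the runners-up of its lane. We call these links \emph{matched}. In its other segments it uses independent uniform links of the lane, which we call \emph{free}.

Put $\tau=a+h+\theta$. Steps $a+h,\ldots,\tau-1$ are regular for the chosen path, and steps $\tau,\ldots,\tau+U-1$ form its \emph{tail}. A request is active in the regular steps of its path and, if its path is chosen, also in the tail.

\smallskip
Durations are at most $\ell+U\le P\le T$. The number of requests is at most $c\cdot HBmP\cdot B^{P/2}=2^{O(HP)}$, which is at most $N$ by~\eqref{eq:param}. The total benefit offered in the tails is
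\[
Z=\sum_{\text{cohorts}}c\,2^hU=\frac{Hm}{8}\cdot BcP .
\]

\subsection{The Benefit of the Optimum}
\begin{lemma}\label{lem:opt}
$\E[\optf]\ge Z/4$.
\end{lemma}
\begin{proof}
Call a cohort \emph{ripe} in step $t$ if $\tau+U/2\le t<\tau+U$. In each step, serve the $c$ requests on the chosen path of every ripe cohort, unless this path shares a link with the chosen path of another ripe cohort. This allocation is feasible. Fix a cohort $C$, its value of $\theta$, and a step $t$ in which $C$ is ripe. It suffices to show that $C$ shares a link with probability at most $1/2$.

For a given level, lane and class, the expected number of cohorts other than $C$ that are ripe in step $t$ is at most $1/4$. Indeed, $\tau$ must take one of $U/2$ values. Each value is possible for at most $\ell/(2U)$ first segments, and has probability $1/\ell$ for each of them.

Suppose that $C$ shares a link with a ripe cohort $C'$. There are three cases.
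\begin{itemize}
\item \emph{The link is matched for both.} Then $C$ and $C'$ have the same level $h$ and the same lane. A matched link of a ripe cohort of class $i$ lies in a segment $\sigma$ with $U_i/2<t-h-\sigma<U_i+\ell_i$. Since $U_i+\ell_i\le U_{i+1}/2$, the two cohorts also have the same class. This case has probability at most $1/4$.
\item \emph{The link is free for $C'$.} A link of $C$ lies in one lane of each level $h'$. A cohort of that lane picks it as a free link with probability at most $2^{-h'}$. So this case has probability at most $P\cdot\frac m4\sum_{h'>H/2}2^{-h'}\le P\cdot\frac m4\cdot2^{-H/2}$.
\item \emph{The link is free for $C$ and matched for $C'$.} Then a free link of $C$ survives the first $H/2$ rounds of its tournament. This has probability at most $P\cdot2^{-H/2}$.
\end{itemize}
By~\eqref{eq:param}, the last two cases together have probability at most $1/4$.
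\end{proof}

\subsection{The Benefit of the Algorithm}
\begin{lemma}\label{lem:alg}
Every deterministic algorithm that uses $r$ retries has $\E[\alg]\le73Z/(Hm)$.
\end{lemma}
\begin{proof}
Let $\mathcal F_s$ be the information consisting of all values $\theta$, all free links, and the rounds played before step $s$. It determines which requests are active in each step up to $s$. Hence it determines the decisions of the algorithm through step $s$.

Let $V$ be the sum of $b_j$ over all requests accepted in one of their regular steps. Consider such a request, of level $h$, accepted in step $s$. Given $\mathcal F_s$, its current link becomes the champion with probability at least $2^{-(H-h+1)}=b_j/(2B)$. In that event the request is in service on this link in step $\sigma+H$, where $\sigma$ is the segment of the link. By the capacity constraint, this happens to at most $c$ requests per segment. Therefore
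\[
\E[V]\le2BcP .
\]
We bound the benefit in three parts.

\emph{Regular steps.} Consider a request accepted in a regular step $s$, and condition on $\mathcal F_s$. A step in which its current link plays round $h$ is followed by another such step only if the link loses. A step in which it plays a later round is followed by another regular step only if the link wins. So there are at most two steps of each kind in expectation. The expected benefit earned in regular steps is thus at most $4\,\E[V]$.

\emph{Tails of requests accepted early.} Consider a request accepted in a step $s\le\tau-U$, where $\tau$ is that of its cohort. This step is regular. The path of the request is chosen only if its links are the runners-up in the $U$ segments $a+\theta-U,\ldots,a+\theta-1$. Round $h$ has not yet been played in any of them. Given $\mathcal F_s$, this has probability at most $2^{-U}$. So the expected benefit of the request in the tail is at most $U2^{-U}b_j\le b_j/2$. These requests contribute at most $\E[V]/2$.

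\emph{Tails of requests accepted late.} Fix a cohort and one of the $c$ requests on its chosen path. We show that this request is submitted during $(\tau-U,\tau+U)$ with probability at most $1/H^2$.

Generate the input in the following equivalent way. Draw a uniform path $g$ in the lane, on segments $a,\ldots,a+\ell-1$. For each of these segments $\sigma$, draw two tournaments: one conditioned on $g_\sigma$ being the runner-up of its group, and one unconditioned. Draw the remaining tournaments, and the values $\theta$ and free links of the other cohorts, as usual. For $1\le\theta\le\ell$, let $\mathcal I_\theta$ be the input in which our cohort has this value of $\theta$ and chosen path $g$, and in which the conditioned tournaments are used exactly in segments $a,\ldots,a+\theta-1$. Runners-up are uniform, so $\mathcal I_\theta$ has the correct distribution when $\theta$ is uniform.

The inputs $\mathcal I_\theta$ and $\mathcal I_\ell$ agree through step $a+\theta$. Indeed, by that step no round has been played in any segment $\sigma\ge a+\theta$, and the tail of our cohort has not begun. Since $U\ge H\ge h$, they agree through step $\tau-U$.

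Let $\Sigma$ consist of the arrival time of our request and the retry times it receives on input $\mathcal I_\ell$. Then $|\Sigma|\le r+1$, and $\Sigma$ is independent of $\theta$. On input $\mathcal I_\theta$, the first submission of the request after step $\tau-U$ is either its arrival, or was scheduled by step $\tau-U$. In both cases its time belongs to $\Sigma$. Each element of $\Sigma$ lies in $(\tau-U,\tau+U)$ for fewer than $2U$ values of $\theta$. The probability is therefore at most $2U(r+1)/\ell=1/H^2$, as claimed.

Adding the three parts,
\[
\E[\alg]\le9BcP+\frac Z{H^2}\le\frac{72Z}{Hm}+\frac Z{Hm}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
If $m\ge1$, then Lemmas~\ref{lem:opt} and~\ref{lem:alg}, averaged over the coins of the algorithm, give a ratio of at least $Hm/292$.

If $m=0$, use the standard doubling input (cf.~\cite{AAP}) on a single link. In step $h=1,\ldots,H$, there arrive $c$ requests of benefit $2^h$. After each step, with probability $1/2$, all requests leave and the input ends. It surely ends after step $H$. Then $\E[\optf]\ge2cH$. Suppose a deterministic algorithm accepts $k_h$ requests in step $h$ if that step is reached, so that $\sum_hk_h\le c$. Step $h$ is reached with probability $2^{1-h}$, and each of these requests then earns at most $2\cdot2^h$ in expectation. Hence $\E[\alg]\le4c$, and the ratio is at least $H/2$.
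\end{proof}

\subsection{The Dependence on the Duration}
Finally, the term $(\log T)/r$ in Theorems~\ref{thm:main} and~\ref{thm:backoff} is necessary up to its own logarithm.

\begin{proposition}
Let $r\ge0$, let $2\le G\le T$ be an integer, and let $N\ge Gc$. On a single link with unit benefits, every randomized algorithm that uses $r$ retries has competitive ratio at least $(2/G+r/\lfloor\log_GT\rfloor)^{-1}$, even against $\optw$.
\end{proposition}
\begin{proof}
Let $J=\lfloor\log_GT\rfloor$, and draw $i$ uniformly from $\{0,\ldots,J-1\}$. In step $1$, there arrive $Gc$ requests. A uniformly random set of $c$ of them stays through step $G^{i+1}$, and the others leave after step $G^i$. Then $\optw\ge cG^{i+1}$.

Fix a deterministic algorithm. It earns at most $cG^i$ in the first $G^i$ steps. In expectation, at most $c/G$ of the survivors are accepted by then. Any other survivor can be served only if the retry time that it holds after step $G^i$ lies in $(G^i,G^{i+1}]$. That time is also given to it in the run in which no request leaves. So, for each request, this occurs for at most $r$ values of $i$. Hence $\E[\alg/\optw]\le2/G+r/J$.
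\end{proof}

For $r=0$ and $G=T$, the bound is $T/2$. For $r\ge1$ and $\lambda=(\log T)/r\ge2$, taking $G=\lceil\lambda\rceil$ gives $\Omega(\lambda/\log\lambda)$.

\end{document}
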